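# Distributed Clustering With a Single Recursion: The Noise Tails Decide Which Thresholds Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering scheme of Zhao and Sayed runs two recursions at every agent. One feeds a threshold test that selects neighbors, and the other cooperates with the selected neighbors. We ask what happens when the first recursion is removed and the test is applied to the cooperative iterates. Let $\mu$ be the step-size and $\theta$ the threshold, and let the gradient noise have tails of the type $\exp(-t^p)$. On every connected topology the steady state has three phases: isolation of all agents, correct clustering with oracle accuracy, and collapse into one cluster. Up to constant factors, clustering is correct if and only if
$$\log(1/\mu)\ \lesssim\ (\sqrt\theta/\mu)^p\ \lesssim\ \mu^{-\min\{p,1\}}.$$
A small fixed threshold therefore works for least-mean-squares (LMS) adaptation with Gaussian data. Under additive Gaussian gradient noise, every threshold that works with two recursions makes the single recursion collapse. We also show that the saving costs a long start-up delay, and we compute both critical thresholds exactly for a pair of agents.

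## I. Introduction

Agents in a multi-task network benefit from averaging with neighbors that share their objective, and are biased by averaging with the others. When the clusters are unknown, the agents must tell these two kinds of neighbors apart while they learn. Zhao and Sayed [1] do so by comparing the squared distance between two estimates with a threshold $\theta$. The compared estimates come from an auxiliary recursion that ignores the outcome of the test. A second recursion then cooperates over the accepted links. Each agent thus stores two iterates and computes two stochastic gradients.

Related methods adapt the combination weights continuously [2], [3], and it is noted in [3] that the method of [2] is sensitive to initialization. Khawatmi, Sayed, and Zoubir [4] integrate clustering and learning more closely, but their test still relies on a non-cooperative recursion, and the fused estimates do not enter the gradient step. Averaging controlled by distances between the averaged variables is also the mechanism of Hegselmann–Krause opinion dynamics [5], whose noisy versions are studied in [6]–[8]. The closest result there is due to Su, Guo, Chen, and Chen [7]. They prove that two groups with different prejudices separate, for scalar opinions and bounded noise. In our notation, their condition requires $\sqrt\theta=O(\mu)$, so that the drift alone breaks a wrong link.

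In this article we remove the auxiliary recursion from [1] and determine, up to constant factors, the thresholds for which the algorithm still works. To our knowledge this question has not been studied. We allow general topologies, strongly-convex costs, and state-dependent noise, and we obtain three conclusions. First, a window of good thresholds exists, although throughout that window the drift is too weak to break a wrong link. Second, the window depends on the tails of the gradient noise. Two noise laws with the same covariance can produce mean-square errors of order $\mu$ and of order one, so the Gaussian approximation used in [1] cannot predict the outcome. Third, the single recursion pays for reliability with a delay that is at least a power of the inverse error probability.

The reason is a competition between time scales. Averaging holds linked agents within $O(\mu)$ of each other, whether or not they share a minimizer. A link breaks only when the noise reaches a size of order $\sqrt\theta/\mu$, so right and wrong links have lifetimes of the same logarithmic order. A broken right link is restored in polynomial time, whereas a broken wrong link is restored only by a large deviation. Clustering succeeds when the lifetime falls between these two times. Comparisons of this kind go back to Freidlin and Wentzell [9], and the use of noise to steer bounded-confidence dynamics appears in [6], [7].

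*Notation*: We write $\|\cdot\|$ for the Euclidean norm. Iterates without an agent index are stacked over the network, and $\mathbb P_x,\mathbb E_x$ refer to the initial condition $w_0=x$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the model and on the fixed parameters of a statement, but never on $\mu$ or $\theta$. All statements hold for $\mu$ below a constant of the same kind.

## II. Problem Formulation

We consider $N$ agents on an undirected graph with edge set $\mathcal E$. Agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$ with minimizer $w_k^o$. Agents with the same minimizer form a *cluster*. We denote the set of edges inside clusters by $\mathcal E^+$ and the set of remaining edges by $\mathcal E^-$, and let
$$\Delta\triangleq\min_{\{k,\ell\}\in\mathcal E^-}\|w_k^o-w_\ell^o\|.$$
No cluster information is available in advance. In the terminology of [1], all groups are singletons.

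At iteration $i$ the agents select a set $\mathcal E_i\subseteq\mathcal E$ of active links. Their performance is measured by the steady-state probabilities of Type-I and Type-II errors,
$$P_{\rm I}\triangleq\lim_{i\to\infty}\mathbb P[\mathcal E^+\not\subseteq\mathcal E_i],\qquad P_{\rm II}\triangleq\lim_{i\to\infty}\mathbb P[\mathcal E^-\cap\mathcal E_i\ne\emptyset],$$
and by the mean-square deviation $\mathrm{MSD}\triangleq\lim_{i}\mathbb E\|w_i-w^o\|^2$. For the algorithm below, these limits exist and do not depend on the initial point (Lemma 2).

## III. Models and Assumptions

**Assumption 1 (Topology and weights).**

1. The graph is connected, and so is each cluster. Both $\mathcal E^+$ and $\mathcal E^-$ are nonempty.
2. To each $\mathcal E'\subseteq\mathcal E$ is assigned a doubly-stochastic matrix $A(\mathcal E')=[a_{\ell k}(\mathcal E')]$. Its entry $a_{\ell k}(\mathcal E')$ is positive exactly when $\ell=k$ or $\{k,\ell\}\in\mathcal E'$.

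The Metropolis rule used in [1] satisfies the second condition.

**Assumption 2 (Cost functions).** Each $J_k$ is twice-differentiable, with $\nu I\le\nabla^2J_k\le LI$ for some $\nu>0$.

**Assumption 3 (Gradient noise with tail order $p$).** Agent $k$ observes $\nabla J_k(w)+s_{k,i}(w)$. The random functions $s_{k,i}(\cdot)$ are independent over $k$ and $i$, and identically distributed over $i$. For some $p>0$ and $b>0$:

1. $\mathbb E s_{k,i}(w)=0$ and $\mathbb E\|s_{k,i}(w)-s_{k,i}(w')\|^2\le b^2\|w-w'\|^2$.
2. $\mathbb E\exp\big[\big(\|s_{k,i}(w)\|/(b+b\|w\|)\big)^p\big]\le2$.
3. For each bounded set of values of $w$, there is a $b'$ such that the law of $s_{k,i}(w)$ dominates the measure $\exp(-b'-b'\|x\|^p)\,dx$.

Non-degenerate additive Gaussian noise has $p=2$, and additive Laplace noise has $p=1$.

The LMS model simulated in [1] also has $p=1$. There the stochastic gradient is $-u^{\mathsf T}e$, where $e=u(w_k^o-w)+v$ and $u,v$ are independent non-degenerate Gaussians. The first two conditions hold because the gradient is quadratic in $(u,v)$ and affine in $w$. For the third, let $f$ be the joint Gaussian density of $(u,e)$. The product $u^{\mathsf T}e$ has density $\int f(x/t,t)|t|^{-M}dt$. Restricting $t$ to the unit interval starting at $\sqrt{1+\|x\|}$ gives the lower bound $e^{-C(1+\|x\|)}$ for bounded $w$.

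## IV. Single-Recursion Algorithm and Main Results

Each agent tests the vectors that it is about to combine.

---

**Clustering and learning with one recursion.** For $i\ge1$ and every agent $k$:
$$\begin{aligned}
\psi_{k,i}&=w_{k,i-1}-\mu\big[\nabla J_k(w_{k,i-1})+s_{k,i}(w_{k,i-1})\big],\\
\mathcal E_i&=\big\{\{k,\ell\}\in\mathcal E:\ \|\psi_{k,i}-\psi_{\ell,i}\|^2<\theta\big\},\\
w_{k,i}&=\sum_\ell a_{\ell k}(\mathcal E_i)\,\psi_{\ell,i}.
\end{aligned}\tag{1}$$

---

The *oracle* iterates $w_i^{\rm orc}$ are produced from the same data with $\mathcal E_i$ replaced by $\mathcal E^+$. Throughout, we write
$$r\triangleq\sqrt\theta,\qquad\rho\triangleq r/\mu,\qquad q\triangleq\min\{p,1\},\qquad\Lambda\triangleq\mu^{-q}.$$

**Theorem 1 (Three phases).** *Under Assumptions 1–3, there are positive constants $c_1,C_1,c_2,C_2$ such that the following holds for small $\mu$.*

*(a) Isolation. If $\rho^p\le c_1\log(1/\mu)$, then $\mathbb P[\mathcal E_i=\emptyset]\ge1-\mu^{1/4}$ in steady state.*

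*(b) Correct clustering. If $C_1\log(1/\mu)\le\rho^p\le c_2\Lambda$, then*
$$e^{-C\rho^p}\le P_{\rm I}\le e^{-c\rho^p},\qquad e^{-C\Lambda}\le P_{\rm II}\le e^{-c\Lambda},\tag{2}$$
*and, from any initial point,*
$$\limsup_{i\to\infty}\mathbb E\|w_i-w_i^{\rm orc}\|^2\le\mu^2.\tag{3}$$

*(c) Collapse. If $\rho^p\ge C_2\Lambda$, then $\mathbb P[\mathcal E_i=\mathcal E]\ge1-e^{-\Lambda}$ in steady state, and $\mathrm{MSD}\ge\Delta^2/4$.*

The oracle has MSD of order $\mu$, so (3) shows that the two MSDs differ by $O(\mu^{3/2})$. In terms of the threshold, the window (b) reads as follows.

| Gradient noise | Thresholds that cluster correctly |
|---|---|
| Tail order $p\le1$ | $\mu^2\log^{2/p}(1/\mu)\lesssim\theta\lesssim1$ |
| LMS with Gaussian data | $\mu^2\log^2(1/\mu)\lesssim\theta\lesssim1$ |
| Tail order $p>1$ | $\mu^2\log^{2/p}(1/\mu)\lesssim\theta\lesssim\mu^{2-2/p}$ |
| Additive Gaussian | $\mu^2\log(1/\mu)\lesssim\theta\lesssim\mu$ |

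In the two-recursion scheme, the tested difference within a cluster, divided by $\sqrt\mu$, is asymptotically a non-degenerate Gaussian under the smoothness conditions of [1, Theorem 3]. Its Type-I error therefore vanishes only if $\theta/\mu\to\infty$. For $p\ge2$ this forces
$$\rho^p/\Lambda=(\theta/\mu)^{p/2}\mu^{1-p/2}\to\infty.$$
Hence *for Gaussian or lighter tails, no choice of threshold works for both schemes*.

The covariance of the noise does not determine the phase. With $\theta=\sqrt\mu$, Laplace noise gives oracle accuracy, while Gaussian noise of the same covariance gives collapse.

**Theorem 2 (Start-up delay).** *In case (b), let $w_0=0$ as in [1]. With probability tending to one as $\mu\to0$, every link stays active during the first $e^{c\rho^p}$ iterations. This number is at least $P_{\rm I}^{-c'}$ for a constant $c'>0$.*

By comparison, the two-recursion test with a fixed $\theta\in(0,\Delta^2)$ reaches error probability $e^{-c\Lambda}$ after $C/\mu$ iterations (Section VI-C). What the auxiliary recursion provides is thus speed.

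## V. Stability and Transition Analysis

Let $B_t$ and $D_t$ be the closed balls of radius $t$ in $\mathbb R^{NM}$ centered at $0$ and at $w^o$, respectively. Assumption 1 gives
$$\|w_i\|\le\|\psi_i\|,\qquad\|w_{k,i}-\psi_{k,i}\|\le r,\tag{4}$$
$$\mathcal E_i\subseteq\mathcal E^+\ \Longrightarrow\ \|w_i-w^o\|\le\|\psi_i-w^o\|.\tag{5}$$
The premise of (5) holds whenever $r\le\Delta/2$ and $\psi_i\in D_{\Delta/4}$.

By Assumption 3.3, for $x$ in a bounded set and any $y$,
$$\mathbb P_x\big[\|\psi_1-y\|\le\mu\big]\ge\exp\big(-C-C(\|y-x\|/\mu)^p\big).\tag{6}$$
We call the event in (6) *steering to $y$*.

### A. Stability

**Lemma 1 (Drift).** *Fix $x^\star$ and $a>0$ with $\|\nabla J(x^\star)\|\le\nu a/2$. For a small constant $\kappa>0$, the function $V(x)\triangleq(1+\|x-x^\star\|^2/a^2)^{\kappa\Lambda}$ satisfies*
$$\mathbb E_xV(\psi_1)\le(1-c\mu\Lambda)V(x)+C2^{\kappa\Lambda}.$$

*Proof:* See Appendix A. ∎

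**Lemma 2 (Steady state and confinement).**

1. *The chain $w_i$ has a unique invariant law $\pi$. From every initial point, its law converges to $\pi$ in total variation, and its second moments converge. Moreover, $\limsup_i\mathbb E\|\psi_i\|^4\le C$.*
2. *There is a constant $t_0$ with $\pi(B_{t_0}^c)\le e^{-c\Lambda}$. For each $K>0$ there is a constant $t=t(K)$ such that $\pi(B_t^c)\le e^{-K\Lambda}$ and $\mathbb P_x[w_n\notin B_t]\le e^{-K\Lambda}$ for all $n$ and all $x\in B_{t_0}$. From $B_t$, the chain reaches $B_{t_0}$ within $C/\mu$ steps with probability at least $1/2$.*
3. *Fix $\delta\in(0,\Delta/4]$. If $r\le\Delta/2$ and $x\in D_{\delta/2}$, then*
$$\mathbb P_x[\psi_j\notin D_\delta\text{ for some }j\le n]\le ne^{-c\Lambda}.$$

*Proof:* Apply Lemma 1 with $x^\star=0$ and $a=1+2\|\nabla J(0)\|/\nu$. Iterating it with (4) gives
$$\mathbb E_xV(w_n)\le\mathbb E_xV(\psi_n)\le(1-c\mu\Lambda)^nV(x)+3^{\kappa\Lambda}.\tag{7}$$
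On each sublevel set of $V$, the transition laws dominate a common nonzero measure, by Assumption 3.3. Harris' theorem [11] states that this property and a geometric drift inequality imply a unique invariant law and convergence in $V$-weighted total variation. The moment bound follows from (7) by Jensen's inequality. Part 2 follows from (7) by Markov's inequality, with $t_0=2a$.

For part 3, take $x^\star=w^o$ and $a=\delta/2$, and let $\tau$ be the first $j$ with $\psi_j\notin D_\delta$. Inequality (5) applies before $\tau$, so the same iteration gives
$$\mathbb E_x[V(\psi_j);\tau\ge j]\le2^{\kappa\Lambda}+3^{\kappa\Lambda}.$$
Since $V>5^{\kappa\Lambda}$ outside $D_\delta$, we get $\mathbb P_x[\tau=j]\le e^{-c\Lambda}$. ∎

### B. Persistence of Links

Fix $\mathcal E'\in\{\mathcal E,\mathcal E^+\}$. Let $\check x$ be obtained from $x$ by subtracting its average over each connected component of $\mathcal E'$. With $A=A(\mathcal E')$, the matrix $AA^{\mathsf T}$ is stochastic, positive semi-definite, and irreducible on each component. Hence there is a constant $\lambda\in[1/2,1)$ such that
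$$\mathcal E_i=\mathcal E'\ \Longrightarrow\ \|\check w_i\|\le\lambda\|\check\psi_i\|.\tag{8}$$

**Lemma 3 (Persistence).** *Fix $t$. If $\|\check x\|\le r/4$, then*
$$\mathbb P_x[\exists j\le n:\mathcal E_j\ne\mathcal E']\le Cne^{-c\rho^p}+\mathbb P_x[\exists j\le n:\ w_{j-1}\notin B_t\text{ or }\mathcal E_j\not\subseteq\mathcal E'].$$

*Proof:* Suppose $\|\check w_{j-1}\|\le\lambda r/2$, which is true for $j=1$. If the stacked stochastic gradient has norm below $(1-\lambda)\rho/2$, then $\|\check\psi_j\|<r/2$, and so $\mathcal E'\subseteq\mathcal E_j$. If also $\mathcal E_j\subseteq\mathcal E'$, then (8) gives $\|\check w_j\|\le\lambda r/2$, and the argument repeats. For $w_{j-1}\in B_t$, the gradient condition fails with conditional probability at most $Ce^{-c\rho^p}$, by Assumption 3.2. ∎

The next lemma turns estimates on entering and leaving a set into a steady-state bound.

**Lemma 4 (Comparison of rates).** *Let $\mathcal S,\mathcal T,\mathcal Z\subseteq\mathbb R^{NM}$ and $0<\beta\le1/e$. Suppose that:*

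- *$\pi(\mathcal S^c)\le\beta$;*
- *from every point of $\mathcal S$, the chain visits $\mathcal T$ before time $T$ with probability at least $\alpha$;*
- *$\mathbb P_x[\psi_n\in\mathcal Z]\le n\beta$ for all $x\in\mathcal T$ and $n\ge1$.*

*Then $\mathbb P[\psi_i\in\mathcal Z]\le5T\sqrt\beta/\alpha$ in steady state.*

*Proof:* Run the stationary chain over $m$ blocks of length $T$. Some block starts outside $\mathcal S$ with probability at most $m\beta$. Thus the chain misses $\mathcal T$ with probability at most $m\beta+e^{-\alpha m}$. Conditioning on the first visit gives
$$\mathbb P[\psi_{mT}\in\mathcal Z]\le2mT\beta+e^{-\alpha m}.$$
Take $m=\lceil\alpha^{-1}\log(1/\beta)\rceil$ and use $\sqrt\beta\log(1/\beta)\le1$. ∎

### C. Transitions Between Configurations

**Lemma 5 (Steering).**

1. *For $x\in B_{t_0}$, we have $\mathbb P_x[\mathcal E_1=\emptyset]\ge e^{-C(1+\rho^p)}$.*
2. *There are a constant $C_0$ and a time $n_0\le C/\mu$ such that $\mathbb P_x[\psi_{n_0}\in B_\mu]\ge e^{-C_0\Lambda}$ for all $x\in B_{t_0}$ and all $\theta$.*
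3. *For $r\le1$ and $x,y$ in a fixed bounded set, there is an $n\le C/\mu$ with*
$$\mathbb P_x[\|\psi_n-y\|\le\mu]\ge\exp\big(-C\|x-y\|^q\Lambda-C(1+\rho^p)\big).$$

*Proof:* See Appendix B. ∎

A network may contain several wrong links, and may form new ones on its way to $w^o$. The next lemma shows that a bounded number of link breakings is nevertheless enough.

**Lemma 6 (Escape from wrong configurations).** *For any $\eta,\delta>0$ there are constants $r_0,C'>0$ with the following property. If $r\le r_0$, then from every point of $B_{t_0}$ the chain reaches $D_\delta$ within $C'/\mu$ steps with probability at least*
$$\exp\big(-\eta\Lambda-C'(1+\rho^p)\big).$$

*Proof:* See Appendix C. ∎

**Lemma 7 (Restoration of right links).** *There is a constant $K_0$ with the following property. If $r\le\Delta/2$, then from every point of $D_{\Delta/8}$ the chain reaches $D_{K_0\mu}$ within $\mu^{-C}$ steps with probability at least $1/2$.*

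*Proof:* See Appendix D. ∎

## VI. Error Probability Analysis

We now prove Theorems 1 and 2. Probabilities and expectations without a subscript refer to the steady state unless stated otherwise.

### A. Type-II Error

Assume only that $\rho^p\le c_2\Lambda$, where $c_2\le1$ will be chosen small. Then $r^p\le c_2$, so we may assume that $r$ is below any prescribed constant.

Apply Lemma 4 with
$$\mathcal S=B_{t_0},\qquad\mathcal T=D_{\Delta/16},\qquad\mathcal Z=D_{\Delta/8}^c.$$
By Lemma 2, we may take $\beta=e^{-c_0\Lambda}$ with $c_0$ independent of $c_2$. Use Lemma 6 with $\eta=c_0/8$, and then choose $c_2$ so small that $r\le r_0$ and $C'(1+\rho^p)\le\eta\Lambda$. This gives $\alpha=e^{-c_0\Lambda/4}$ and $T\le C/\mu$. Therefore
$$P_{\rm II}\le\mathbb P[\psi_i\notin D_{\Delta/8}]\le C\mu^{-1}e^{-c_0\Lambda/4}\le e^{-c\Lambda}.\tag{9}$$
By (5), we also have $\pi(D_{\Delta/8}^c)\le e^{-c\Lambda}$.

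In case (b) we have $\rho>2$, so all links are active when $\psi_i\in B_\mu$. Lemmas 2.2 and 5.2 then give $P_{\rm II}\ge\frac12e^{-C_0\Lambda}$.

### B. Type-I Error

In case (b), apply Lemma 4 with $\mathcal S=D_{\Delta/8}$ and $\mathcal T=D_{K_0\mu}$. Let $\mathcal Z$ be the set of vectors $\psi$ whose active links differ from $\mathcal E^+$. Lemma 7 gives $\alpha=1/2$ and $T\le\mu^{-C}$.

For $\mathcal E'=\mathcal E^+$ and $x\in\mathcal T$, we have $\|\check x\|\le K_0\mu\le r/4$. By Lemmas 3 and 2.3,
$$\mathbb P_x[\mathcal E_n\ne\mathcal E^+]\le n\big(Ce^{-c\rho^p}+e^{-c\Lambda}\big).$$
Since $\rho^p\le\Lambda$, we may take $\beta=e^{-c\rho^p}$. For large $C_1$, it follows that
$$P_{\rm I}\le\mathbb P[\mathcal E_i\ne\mathcal E^+]\le10\mu^{-C}e^{-c\rho^p/2}\le e^{-c\rho^p/4}.\tag{10}$$
Lemmas 2.2 and 5.1 give $P_{\rm I}\ge\frac12e^{-C(1+\rho^p)}$. This completes the proof of (2).

### C. Mean-Square Performance and Delay

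Start from any point, and let $\epsilon_i\triangleq(\mathbb E\|w_i-w_i^{\rm orc}\|^2)^{1/2}$. By Assumptions 2 and 3.1,
$$\mathbb E\|\psi_i-\psi_i^{\rm orc}\|^2\le\big((1-\nu\mu)^2+b^2\mu^2\big)\epsilon_{i-1}^2\le(1-\nu\mu/2)^2\epsilon_{i-1}^2.$$
Combining $\psi_i$ with $A(\mathcal E_i)$ in place of $A(\mathcal E^+)$ changes the result by at most $2\|\psi_i\|$, and only when $\mathcal E_i\ne\mathcal E^+$. Thus
$$\epsilon_i\le(1-\nu\mu/2)\epsilon_{i-1}+2\big(\mathbb E\|\psi_i\|^4\big)^{1/4}\,\mathbb P[\mathcal E_i\ne\mathcal E^+]^{1/4}.$$
Lemma 2.1 and (10) give $\limsup_i\epsilon_i\le C\mu^{-1}e^{-c\rho^p}$. This is at most $\mu$ for large $C_1$, which proves (3) and Theorem 1(b).

For Theorem 2, use Lemma 3 with $\mathcal E'=\mathcal E$, $x=0$, and $t=t(1)$. The probability that some link is dropped by time $n$ is at most
$$n\big(Ce^{-c\rho^p}+e^{-\Lambda}\big)\le ne^{-c''\rho^p}.$$
Take $n=\lfloor e^{c''\rho^p/2}\rfloor$ and use the lower bound on $P_{\rm I}$ in (2). ∎

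The comparison stated after Theorem 2 follows from Lemma 1. The auxiliary recursion of [1] is non-cooperative here, so it satisfies (7) with $x^\star=w^o$ and any $a>0$. After $C/\mu$ steps it lies in $D_{2a}$ with probability at least $1-e^{-c\Lambda}$. For fixed $\theta\in(0,\Delta^2)$ and small $a$, every test is correct on $D_{2a}$.

### D. Large Thresholds

Let $K=2C_0+4$, with $C_0$ from Lemma 5.2. Apply Lemma 4 with $\mathcal S=B_{t(K)}$ and $\mathcal T=B_\mu$, and let $\mathcal Z$ be the set where some link is inactive. Lemmas 2.2 and 5.2 give $\alpha=\frac12e^{-C_0\Lambda}$ and $T\le C/\mu$. For large $C_2$, Lemma 3 with $\mathcal E'=\mathcal E$ allows $\beta=2e^{-K\Lambda}$. Hence
$$\mathbb P[\mathcal E_i\ne\mathcal E]\le C\mu^{-1}e^{-2\Lambda}\le e^{-\Lambda}.$$

By (8) and stationarity, $\epsilon\triangleq(\mathbb E\|\check w_i\|^2)^{1/2}$ satisfies $\epsilon\le\lambda\epsilon+C\mu+Ce^{-\Lambda/4}$, so $\epsilon=O(\mu)$. The vector $w^o$ is at distance at least $\Delta/\sqrt2$ from every consensus vector. Therefore $\sqrt{\mathrm{MSD}}\ge\Delta/\sqrt2-O(\mu)$, which proves Theorem 1(c). ∎

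### E. Small Thresholds

Links are now short-lived, but we must exclude the possibility that several agents hold one another together through repeated contacts. We do so with a convex measure of spread that the combination step cannot decrease. Its construction uses the least concave majorant familiar from isotonic regression [12].

For $y\in\mathbb R^N$, let $y_{(1)}\ge\dots\ge y_{(N)}$ be its ordered entries and let $S_j(y)\triangleq\sum_{m\le j}y_{(m)}$. Define
$$G(y)\triangleq\sum_{j=1}^NS_j(y)=\frac{N+1}2\sum_ky_k+\frac12\sum_{k<\ell}|y_k-y_\ell|.\tag{11}$$

**Lemma 8 (A spread that survives averaging).** *There is a convex function $F:\mathbb R^N\to\mathbb R$, with Lipschitz constant depending only on $N$, such that $G\le F\le G+N^3r$. Moreover, $F(A^{\mathsf T}y)\ge F(y)$ whenever $A$ is doubly-stochastic and $a_{\ell k}=0$ for all pairs with $|y_k-y_\ell|\ge r$.*

*Proof:* Put $u_j(y)\triangleq S_j(y)+rj(j+1)/2$ for $0\le j\le N$. Let $\bar u_j(y)$ be the least concave majorant of this sequence in $j$, and set $F\triangleq\sum_{j=1}^N\bar u_j$.

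Each $S_j$ is a maximum of sums of $j$ coordinates, and each $\bar u_j$ is a maximum of convex combinations of the $u_m$. Hence $F$ is convex and Lipschitz. Since $S_j$ is concave in $j$, we have $S_j\le\bar u_j\le S_j+N^2r$, which gives the bounds on $F$.

At an interior corner $j$ of the majorant, $\bar u_j=u_j$ and $u_j-u_{j-1}>u_{j+1}-u_j$. The latter inequality says that $y_{(j)}-y_{(j+1)}>r$. Thus $A$ does not connect the largest $j$ entries to the others, and it preserves their sum. It follows that $u_j(A^{\mathsf T}y)\ge u_j(y)$ at every corner, and also at $j=0,N$. The sequence $\bar u(A^{\mathsf T}y)$ is concave and $\bar u(y)$ is linear between these indexes, so $\bar u(A^{\mathsf T}y)\ge\bar u(y)$ everywhere. ∎

In case (a), estimate (9) applies. By (5), the Cauchy–Schwarz inequality, and Lemma 2.1,
$$\mathrm{MSD}\le(1-\nu\mu)^2\,\mathrm{MSD}+C\mu^2+C\sqrt{P_{\rm II}}.$$
Hence $\mathrm{MSD}\le C\mu$ and $\mathbb E\|\nabla J(w_i)\|\le C\sqrt\mu$.

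Regard $F$ as a function of the first coordinates of the $N$ agents, and let
$$\Gamma(x)\triangleq\mathbb EF\big(x-\mu s_1(x)\big)-F(x).$$
Jensen's inequality gives $\Gamma\ge0$. By Lemma 8, $F(w_{i+1})\ge F(\psi_{i+1})$. Stationarity and the Lipschitz property then give
$$\mathbb E\,\Gamma(w_i)\le C\mu\,\mathbb E\|\nabla J(w_i)\|\le C\mu^{3/2}.\tag{12}$$

Suppose now that $w_i\in B_{t_0}$ and that $\{k,\ell\}\in\mathcal E_i$. By (4), the vector $y$ of first coordinates of $w_i$ satisfies $|y_k-y_\ell|\le3r$. Choose a subgradient $z$ of $F$ at $y$, and put
$$\varphi(v)\triangleq F(y+v)-F(y)-z^{\mathsf T}v\ge0.$$
By (11) and the bounds in Lemma 8,
$$\varphi(v)+\varphi(-v)\ge|v_k-v_\ell|-(2N^3+3)r.\tag{13}$$
We have $\Gamma(w_i)=\mathbb E[\varphi(v)\mid w_i]$, where $v$ collects the first coordinates of $-\mu s_{i+1}(w_i)$.

Consider the unit ball of noise values whose center has a single nonzero entry, equal to $(2N^3+3)\rho+3$, in the first coordinate of agent $k$. On this ball the right side of (13) is at least $\mu$. Integrating over the ball and its reflection through the origin, Assumption 3.3 gives $\Gamma(w_i)\ge\mu e^{-C(1+\rho^p)}$. Together with (12) and Lemma 2.2, this yields
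$$\mathbb P[\mathcal E_i\ne\emptyset]\le C\sqrt\mu\,e^{C\rho^p}+e^{-c\Lambda}.$$
For small $c_1$ the right side is at most $\mu^{1/4}$. This proves Theorem 1(a). ∎

### F. A Special Case

For one pair of agents, both transitions can be located exactly. Let $N=2$ and $J_k(w)=\frac h2\|w-w_k^o\|^2$. Let the noise be additive with law $\mathcal N(0,\sigma^2I_M)$, and use the Metropolis weights $1/2$. Put $d\triangleq w_1^o-w_2^o$, and let $P$ be the steady-state probability that the link is active. It exists because Lemma 2.1 does not use the cluster structure.

**Theorem 3 (Critical thresholds).** *Fix $\gamma>0$ and let $\mu\to0$.*

1. *If $d=0$ and $\theta=\gamma\mu^2\log(1/\mu)$, then*
$$\frac P{1-P}=\mu^{(2M\sigma^2-\gamma)/(4\sigma^2)+o(1)}.$$
2. *If $d\ne0$ and $\theta=\gamma\mu$, then*
$$\frac P{1-P}=\exp\left(\frac{\gamma-2h\|d\|^2+o(1)}{4\sigma^2\mu}\right).$$

*Proof:* See Appendix E. ∎

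The two critical thresholds are therefore
$$\theta_-=2M\sigma^2\mu^2\log(1/\mu),\qquad\theta_+=2h\|d\|^2\mu.$$
The first grows with the dimension. The second depends on neither the dimension nor the noise power.

## VII. Conclusions

A single diffusion recursion can both identify the clusters and attain oracle accuracy in steady state. Its threshold must lie in a window set by the tails of the gradient noise, and its reliability comes with a long start-up delay. The results concern a fixed network as $\mu\to0$, and they do not cover bounded or polynomially-tailed noise. For general topologies we have located both ends of the window up to constant factors. The exact constants remain open beyond the two-agent Gaussian case.

## Appendix A: Proof of Lemma 1

The argument is an exponential drift estimate in the manner of Hajek [10]. Let
$$y=x-x^\star,\qquad\omega^2=a^2+\|y\|^2,\qquad g=\nabla J(x)+s_1(x),\qquad Z=\|g\|/\omega.$$
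Since $1+\|x\|\le C\omega$, Assumption 3.2 gives $\mathbb Ee^{\kappa_0Z^q}\le C$ for some $\kappa_0>0$, uniformly in $x$.

The triangle inequality and $\log(1+u)\le u$ show that $V(\psi_1)\le V(x)e^{\kappa\Lambda X}$, where
$$X\triangleq\min\big\{2\log(1+\mu Z),\ -2\mu y^{\mathsf T}g/\omega^2+\mu^2Z^2\big\}.$$
We have $|X|\le2\mu Z$. Since $\log(1+u)\le u^q/q$, we also have $\Lambda X\le2Z^q/q$. For $\kappa\le q\kappa_0/4$ it follows that $\mathbb Ee^{\kappa\Lambda X}\le C$. This settles the case $\|y\|\le a$, where $V(x)\le2^{\kappa\Lambda}$.

If $\|y\|>a$, then
$$y^{\mathsf T}\nabla J(x)\ge\nu\|y\|^2-\nu a\|y\|/2\ge\nu\omega^2/4,$$
so $\mathbb EX\le-\nu\mu/4$ for small $\mu$. Using $e^u\le1+u+u^2e^{\max\{u,0\}}$, we obtain
$$\mathbb Ee^{\kappa\Lambda X}\le1-\kappa\nu\mu\Lambda/4+C\kappa^2(\mu\Lambda)^2,$$
with $C$ independent of $\kappa$. Since $\mu\Lambda\le1$, the right side is at most $1-c\mu\Lambda$ for small $\kappa$. ∎

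## Appendix B: Proof of Lemma 5

Let $r'=r+2\mu$. Call a configuration *separated* if the first coordinates of any two agents differ by at least $r'$. After steering to a separated configuration, no link is active and $w=\psi$.

For any $x$, let $x'$ be obtained by rounding the first coordinate of agent $k$ to the lattice $(k+N\mathbb Z)r'$. Then $x'$ is separated and $\|x-x'\|\le Cr'$. Part 1 follows by steering to $x'$.

For $p\le1$, parts 2 and 3 follow from one application of (6). Let $p>1$, so that $\Lambda=1/\mu$.

For part 2, steer at each step to the point obtained by moving $w_{j-1}$ a distance $\min\{2\mu,\|w_{j-1}\|\}$ toward the origin. Each step succeeds with probability at least $c$. By (4), success gives
$$\|w_j\|\le\|\psi_j\|\le\max\{\|w_{j-1}\|-\mu,\ \mu\}.$$
Take $n_0=\lceil t_0/\mu\rceil$.

For part 3, we construct waypoints. Go from $x$ to $x'$ in one step. Then move the agents from $x_k'$ to $y_k'$, one agent at a time. Between these moves the configuration is separated, because different agents use different lattices.

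To move an agent, first change its coordinates $2,\dots,M$ in steps of length at most $\mu$. Then change its first coordinate in the same way, but jump over the union of the open $r'$-neighborhoods of the other agents' first coordinates. This takes at most $N$ jumps, each of length at most $2Nr'$. Finally, go from $y'$ to $y$ in one step.

All intermediate waypoints are separated and lie in a bounded set. There are at most $N^2+2$ long steps, each of length at most $Cr'$. There are at most $C(1+\rho+\|x-y\|/\mu)$ other steps, each of length at most $\mu$. Steer to the waypoints in turn. Each step starts within $\mu$ of the preceding waypoint, so multiplying the bounds (6) proves the claim. ∎

## Appendix C: Proof of Lemma 6

Let $\phi_t$ be the flow of $\dot x=-\nabla J(x)$, which contracts toward $w^o$. Choose $t^*$ so that $\phi_{t^*}(B_{t_0+1})\subseteq D_{\delta/2}$. Let $\mathcal H$ be the union of the hyperplanes on which two agents have the same first coordinate.

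The map $(t,y)\mapsto\phi_{-t}(y)$ from $[0,t^*]\times\mathcal H$ to $\mathbb R^{NM}$ is Lipschitz on bounded sets. By the area formula [13], under a Lipschitz map from a bounded subset of $\mathbb R^n$ to $\mathbb R^n$, almost every point has finitely many preimages. Apply this to each hyperplane. Since trajectories from $B_{t_0+1}$ stay in a bounded set, almost every such trajectory meets $\mathcal H$ only finitely often during $[0,t^*]$.

Fix $0<\varepsilon\le\min\{1,\delta/4\}$. Cover $B_{t_0}$ by finitely many balls of radius $\varepsilon$ whose centers have this property, and consider the trajectory of one center. Deleting small neighborhoods of its crossing times leaves $m$ compact arcs that avoid $\mathcal H$. The deleted pieces can be shortened without changing $m$. We may therefore assume that each has length at most $\varepsilon'\triangleq\varepsilon m^{-1/q}$.

Choose $\zeta\in(0,\varepsilon']$ such that, within distance $\zeta$ of any arc, all agents are more than $\zeta$ apart. For $r\le\zeta$, recursion (1) coincides there with non-cooperative stochastic gradient descent.

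Started within $\mu$ of the beginning of an arc, stochastic gradient descent tracks the flow to the end of the arc, within distance $\zeta$, with probability at least $1/2$. Indeed, until the tracking fails, the accumulated noise is a martingale with second moment $O(\mu)$, so Doob's and Gronwall's inequalities apply.

Now alternate two operations: use Lemma 5.3 to reach the beginning of the next arc, and then follow that arc. The first transport covers a distance of at most $\varepsilon+\varepsilon'$, and each later one at most $2\varepsilon'$. The $q$-th powers of these distances sum to at most $C\varepsilon^q$. The final point lies within $2\varepsilon'$ of $D_{\delta/2}$, and hence in $D_\delta$. The whole sequence takes at most $Cm/\mu$ steps and has probability at least
$$2^{-m}\exp\big(-C\varepsilon^q\Lambda-Cm(1+\rho^p)\big).$$
Here $C$ does not depend on $\varepsilon$, because all transports take place in one bounded set. Choose $\varepsilon$ with $C\varepsilon^q\le\eta$. Taking the largest $m$ and the smallest $\zeta$ over the finitely many centers gives $C'$ and $r_0$. ∎

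## Appendix D: Proof of Lemma 7

We use an inverse-power barrier, a classical device for uniformly elliptic equations. Let $f(y)=(1+\|y\|^2)^{-m}$.

At points of $D_{\Delta/4}$, the stacked noise $s$ has mean zero and uniformly bounded moments of every order. By Assumption 3.3, its covariance satisfies $cI\le R\le CI$. We have
$$\tfrac12\operatorname{Tr}\big(R\nabla^2f(y)\big)=\frac m{(1+\|y\|^2)^{m+1}}\left[\frac{2(m+1)\,y^{\mathsf T}Ry}{1+\|y\|^2}-\operatorname{Tr}R\right].$$
Fix $m$ so large that the bracket is at least one for $\|y\|\ge1$.

The remainder in the second-order Taylor expansion of $f(y-s)$ is at most $C\|y\|^{-2m-3}\|s\|^3$ when $\|s\|\le\|y\|/2$, and at most $C(1+\|s\|^2)$ otherwise. By the moment bounds, its expected size is at most $C\|y\|^{-2m-3}$. Hence, for a large constant $K_0$,
$$\mathbb Ef(y-s)\ge f(y)+c\|y\|^{-2m-2}\qquad\text{for }\|y\|\ge K_0/2.\tag{14}$$

Put $\psi_0=w_0$ and $X_j=f((\psi_j-w^o)/\mu)$. Let $\tau$ be the first $j\ge0$ with $w_j\in D_{K_0\mu}$ or $\psi_j\notin D_{\Delta/4}$. For $j<\tau$, the combination step does not increase the distance to $w^o$, by (5). The following exact gradient step multiplies that distance by a factor in $[1/2,1]$. Neither step decreases $f$, so (14) gives
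$$\mathbb E[X_{j+1}\mid\psi_0,\dots,\psi_j]\ge X_j+c\mu^{2m+2}\qquad\text{on }\{j<\tau\}.$$
Since $0\le X_j\le1$, optional stopping gives $\mathbb E\tau\le C\mu^{-2m-2}$. Thus $\mathbb P[\tau>T]\le1/4$ for some $T\le C\mu^{-2m-2}$. By Lemma 2.3, the probability of leaving $D_{\Delta/4}$ by time $T$ is at most $Te^{-c\Lambda}\le1/4$. ∎

## Appendix E: Proof of Theorem 3

Let $\varsigma=\sqrt2\,\sigma\mu$ and $U=\{z\in\mathbb R^M:\|z\|<r\}$. While the link is inactive, $\psi_{1,i}-\psi_{2,i}$ follows the autoregression
$$z_i=(1-\mu h)z_{i-1}+\mu hd+\varsigma\xi_i,\qquad\xi_i\sim\mathcal N(0,I_M).\tag{15}$$
The invariant law of (15) is $\pi_0=\mathcal N(d,vI_M)$, with $v=(1+o(1))\sigma^2\mu/h$. Let $H(z)$ be the mean time for (15) to reach $U$ from $z$, with $H=0$ on $U$.

An active link makes the two estimates equal, so the active times form a renewal process. Consequently,
$$\frac{1-P}P=\mathbb EH(\mu hd+\varsigma\xi).\tag{16}$$
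Outside the unit ball around $d$, the quantity $\|z_i-d\|^2$ has drift at most $-c\mu$. The mean time to reach that ball from $z$ is therefore at most $C\|z-d\|^2/\mu$.

*Part 1.* Here $\|z_i\|$ is a stochastically monotone Markov chain, so $H$ is a nondecreasing function $H(t)$ of the radius. From radius $t\in[r,1]$, the next radius exceeds $t+\varsigma$ with probability at least $c$. Thus $H(t+\varsigma)\le CH(t)$. For $t>1$, we have $H(t)\le H(1)+Ct^2/\mu$. Since $H(r)\ge1$, these facts give
$$H(r)\le H(r+u\varsigma)\le Ce^{Cu}H(r),\qquad u\ge0.\tag{17}$$

Kac's formula [14] states that the mean return time to $U$, starting from $\pi_0(\cdot\mid U)$, equals $1/\pi_0(U)$. By (17), this mean is at most $CH(r)$. It is also at least $cH(r)/\rho$. Indeed, $r^2=o(v)$, so $\pi_0(\cdot\mid U)$ gives mass at least $c/\rho$ to the outer shell of width $\varsigma$. From that shell, the chain leaves $U$ in one step with probability at least $c$. Since $\rho=\mu^{o(1)}$, we obtain
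$$H(r)=\mu^{o(1)}/\pi_0(U)=\mu^{-M/2+o(1)}.$$

By (17), the right side of (16) lies between $H(r)\,\mathbb P[\varsigma\|\xi\|\ge r]$ and $CH(r)\,\mathbb E[e^{C\|\xi\|};\varsigma\|\xi\|\ge r]$. Both bounds equal $H(r)\mu^{\gamma/(4\sigma^2)+o(1)}$, which proves part 1.

*Part 2.* Let $I_0=h\|d\|^2/(2\sigma^2)$ and $I_1=\gamma/(4\sigma^2)$. The Gaussian transition law of (15) gives, uniformly over bounded starting points and over $n\ge\mu^{-2}$,
$$\mathbb P[z_n\in U]=e^{-(I_0+o(1))/\mu}.\tag{18}$$

For the upper bound on (16), repeat the following trial: wait until the chain is in the unit ball around $d$, run $\lceil\mu^{-2}\rceil$ further steps, and check whether it is in $U$. Apart from the first wait, each trial has mean length at most $C\mu^{-2}$. By (18),
$$H(z)\le(1+\|z\|^2)\,e^{(I_0+o(1))/\mu}.$$
Since $H$ vanishes on $U$, the Gaussian tail bound shows that (16) is at most $e^{(I_0-I_1+o(1))/\mu}$.

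For the lower bound, let $\hat d=d/\|d\|$. With probability $e^{-(I_1+o(1))/\mu}$, the point $\mu hd+\varsigma\xi$ lies within $\mu$ of $(r+\mu^{3/4})\hat d$. Start (15) from such a point, and put $t_j=\min\{\mu j,1\}$. The projection $\hat d^{\mathsf T}z_j$ is Gaussian, with mean at least $r+\mu^{3/4}/2+ct_j$ and variance at most $C\mu t_j$. Hence
$$\mathbb P[z_j\in U]\le\exp\left(-c\,\frac{(\mu^{3/4}+t_j)^2}{\mu t_j}\right)\le e^{-c\mu^{-1/4}}.$$
Use this estimate for $j<\mu^{-2}$ and (18) for later times. For each fixed $\varepsilon>0$, a union bound shows that the hitting time of $U$ exceeds $e^{(I_0-\varepsilon)/\mu}$ with probability tending to one. Thus (16) is at least $e^{(I_0-I_1-o(1))/\mu}$, which proves part 2. ∎
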